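\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\va}{\mathbb{V}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\mom}[1]{\ensuremath{(\mathrm{M}_{#1})}}

\title{Variance, higher moments and tail bounds of the quadratic cost\\ of linear systems with multiplicative and jump noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean and variance of the quadratic cost of a linear system are known in closed form for additive Gaussian noise. This paper treats time-invariant linear systems driven by square-integrable L\'evy noise, which may be multiplicative and may jump. Markov jump systems are included. Under moment conditions on the noise and the initial state, the finite-time cost moments follow from one matrix exponential. With an added stability condition, the infinite-time moments follow from Lyapunov equations. For positive semidefinite weights, the infinite-time conditions are also necessary once the system is reduced to minimal form. The variance formula therefore applies whenever the variance is finite. For such weights we also study the order $\kappa>0$ at which moment stability is lost, assuming that the moment conditions hold beyond $\kappa$. We find the exact growth order of the truncated $\kappa$th moment. The probability that the cost exceeds $y$ is at least of order $y^{-\kappa}$, and at most of this order times an explicit, polylogarithmically bounded factor. The upper order is attained along a sequence of thresholds. No irreducibility or nondegeneracy of the noise is required.
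\end{abstract}

\section{Introduction}

A linear controller is usually judged by the expected value of a quadratic cost $J$. Judging its risk requires more, and Bijl, van Wingerden, Sch\"on and Verhaegen~\cite{Bijl} supplied the variance $\va[J]$, in terms of Lyapunov solutions or matrix exponentials. Their noise is additive and Gaussian, so that the discounted cost of a stable loop has finite moments of all orders. This changes when the noise scales with the state or the input, or when the dynamics switch at random. The gain with the smallest expected cost can then have an infinite cost variance. A variance formula for such systems should come with its exact range of validity, and with a description of the cost outside that range.

We extend the variance theorem of~\cite{Bijl} in three ways. First, we give the variance and the higher moments for linear systems with additive, multiplicative and jump noise, under moment conditions and, on an infinite horizon, a stability condition. Second, for positive semidefinite weights and a system in minimal form, we prove that the infinite-time conditions are necessary. The criterion covers moments of every real order. Third, in the same setting, we determine how fast the first infinite moment diverges, and we bound the probability of exceeding a threshold. This third result assumes that a lower moment is finite and that the noise and the initial state satisfy a higher moment condition. It is the main technical contribution.

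For additive Gaussian noise, the finite-time cumulants were studied in~\cite{Liberty} and their growth rates in~\cite{Vladimirov}. In discrete time, \cite{Wang} bounds the variance for additive noise with a finite fourth moment. The closest recent result is the exact formula of Teng, Wang and Gao~\cite{Teng}, which holds for additive, symmetrically distributed noise and a stabilizing gain. Our formulas rest on two known ideas: the closure of moment equations for linear and polynomial processes~\cite{Brockett,Cuchiero}, and Sobel's equation for the variance of a discounted reward~\cite{Sobel}. In particular, our finite-time formula is an instance of the method of~\cite{Cuchiero}. Our finiteness criterion extends the familiar link between mean cost, observability and mean-square stability (see~\cite{Zhang}).

Power tails caused by random matrix products go back to Kesten~\cite{Kesten}; see also~\cite{Goldie,Guivarch}. These results give asymptotic constants, but need assumptions such as positivity, or irreducibility and proximality. Cascaded systems are reducible, and logarithmic factors can then appear. Known results in this direction cover $2\times2$ triangular matrices~\cite{Damek} and triangular matrices with distinct tail indices on the diagonal~\cite{Matsui}. To our knowledge, the order of the critical truncated moment has not been determined for an arbitrary block structure. We obtain it by applying a classical trace identity~\cite{Procesi} to independent pieces of the transition matrix. Invariant theory was applied to deterministic matrix products in~\cite{Bochi}.

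Section~\ref{s:problem} describes the model. Section~\ref{s:main} contains the results, which rely on auxiliary theorems from the two appendices. Section~\ref{s:application} puts several control systems into the required form, Section~\ref{s:examples} works out two examples, and Section~\ref{s:conclusions} concludes.

\section{Problem formulation}\label{s:problem}

The state $x(t)\in\mathbb{R}^n$ satisfies the It\^o equation
\begin{equation}\label{eq:system}
dx(t)=Ax(t)\,dt+\sum_i G_ix(t)\,dw_i(t)+\int Hx(t-)\,\tilde N(dt,dH,dK),\qquad x(0)=x_0 .
\end{equation}
The $w_i$ are finitely many standard Brownian motions. The Poisson random measure $N$ has intensity $dt\,\nu(dH,dK)$, and $\tilde N$ is its compensated version. A mark $(H,K)$ is a pair of $n\times n$ matrices, with $K$ symmetric. It moves the state from $x$ to $x+Hx$ at a cost $x^TKx$. The $w_i$, $N$ and $x_0$ are independent, and $x_0$ need not be Gaussian.

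For a symmetric matrix $Q$ and a real $\alpha$, the finite-time cost is
\begin{equation}\label{eq:cost}
J_T=\int_0^Te^{2\alpha t}x^T(t)Qx(t)\,dt+\int_{(0,T]}\int e^{2\alpha t}x^T(t-)Kx(t-)\,N(dt,dH,dK),
\end{equation}
and the infinite-time cost is $J=\lim_{T\to\infty}J_T$. We call the weights \emph{nonnegative} if $Q$ and $\nu$-almost every $K$ are positive semidefinite. In that case $J$ always exists in $[0,\infty]$.

Additive noise is obtained by appending a coordinate that is constantly equal to one. The setting of~\cite{Bijl} is thus a special case, with $\nu=0$.

Throughout, $\|\cdot\|$ is the spectral norm, and we assume that
\[
\int(\|H\|^2+\|K\|)\,d\nu<\infty\qquad\text{and}\qquad\ex|x_0|^2<\infty .
\]
For real $s>0$, we say that \mom{s} holds if
\[
\int_{\|H\|+\|K\|>1}\big(\|H\|^{2s}+\|K\|^s\big)\,d\nu<\infty\qquad\text{and}\qquad\ex|x_0|^{2s}<\infty .
\]
This is automatic for $s\le1$.

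\section{Moments and tail of the cost function}\label{s:main}

Table~\ref{t:overview} lists the results of this section with their assumptions.

\begin{table}[ht]
\centering
\caption{Results and assumptions. The terms are defined in Section~\ref{ss:notation}.}\label{t:overview}
\medskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|p{7.2cm}|}
\hline
Quantity & Theorem & Assumptions\\
\hline
$\ex[J_T^k]$, and $\va[J_T]$ for $k=2$ & \ref{th:finite} & \mom{k}\\
$\ex[J^k]$, and $\va[J]$ for $k=2$ & \ref{th:infinite} & \mom{k}, $\cL_k$ stable\\
$\va[J]$ for additive noise & \ref{th:additive} & fourth moments, $\alpha<0$, $A_\alpha$ stable\\
Finiteness of $\ex[J^s]$ & \ref{th:criterion} & nonnegative weights, minimal system\\
$\ex[\min(J,y)^\kappa]$ and $\pr(J>y)$ & \ref{th:tail} & as in Theorem~\ref{th:criterion}, with \mom{s_1} and $\gamma(s_0)<0=\gamma(\kappa)$ for some $0<s_0<\kappa<s_1$\\
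\hline
\end{tabular}
\end{table}

\subsection{Notation and terminology}\label{ss:notation}

The letters $c$ and $C$ denote positive constants, which may depend on the system and on the exponents, and may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$. An operator is \emph{stable} if all its eigenvalues have negative real part. As in~\cite{Bijl}, we put $A_{k\alpha}=A+k\alpha I$.

The process $z(t)=e^{\alpha t}x(t)$ satisfies~\eqref{eq:system} with $A_\alpha$ in place of $A$. Let $\Phi(t)$ be its random transition matrix and $W_T$ the symmetric cost matrix, so that $z(t)=\Phi(t)x_0$ and $J_T=x_0^TW_Tx_0$. At a stopping time $\tau$, on the event $\tau<\infty$, the system restarts:
\begin{equation}\label{eq:restart}
\Phi(\tau+t)=\Phi'(t)\Phi(\tau),\qquad W_{\tau+t}=W_\tau+\Phi^T(\tau)W'_t\Phi(\tau).
\end{equation}
Here $(\Phi',W')$ is a copy of $(\Phi,W)$ that is independent of the past. Define
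\[
\omega_0=\int_0^1\|Q\|\,\|\Phi(t)\|^2dt+\int_{(0,1]}\int\|K\|\,\|\Phi(t-)\|^2\,dN,
\]
and let $\omega_j$ be the same quantity for the system restarted at the integer time $j$. The total variation of $T\mapsto J_T$ is then at most
\begin{equation}\label{eq:majorant}
|x_0|^2\sum_{j\ge0}\|\Phi(j)\|^2\omega_j .
\end{equation}
We also write $S=\sup_t\|\Phi(t)\|$ and $\Omega=\sup_T\|W_T\|$.

Under \mom{s}, the function $t\mapsto\ex\|\Phi(t)\|^{2s}$ is submultiplicative and locally bounded (Theorem~\ref{th:basic}). Hence the moment Lyapunov exponent (see~\cite{Arnold})
\begin{equation}\label{eq:gamma}
\gamma(s)=\lim_{t\to\infty}\frac1t\log\ex\|\Phi(t)\|^{2s}=\inf_{t>0}\frac1t\log\ex\|\Phi(t)\|^{2s}
\end{equation}
exists. It is finite by Theorem~\ref{th:blocks} and convex by H\"older's inequality. By Jensen's inequality, $\gamma(s)/s$ is nondecreasing.

Let $\cP_k$ be the space of homogeneous polynomials of degree $2k$ on $\mathbb{R}^n$. Under \mom{k} we define $\cL_k:\cP_k\to\cP_k$ and $\cQ_i:\cP_{k-i}\to\cP_k$, for $1\le i\le k$, by
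\begin{align*}
\cL_kf(x)&=\nabla f(x)\cdot A_\alpha x+\frac12\sum_j(G_jx)^T\nabla^2f(x)G_jx+\int\big(f(x+Hx)-f(x)-\nabla f(x)\cdot Hx\big)\,d\nu,\\
\cQ_if(x)&=\delta_{i1}\,(x^TQx)f(x)+\frac1{i!}\int(x^TKx)^if(x+Hx)\,d\nu .
\end{align*}
The integrals converge, because each coefficient in the integrands is bounded by a combination of powers $(\|H\|^2+\|K\|)^a$ with $1\le a\le k$. In a monomial basis these operators are finite matrices. We call $\cL_kf+g=0$ a Lyapunov equation.

A subspace is \emph{invariant} if it is invariant under $A$, every $G_i$, and every $H$ occurring in the support of $\nu$. The system is \emph{minimal} if
\begin{itemize}
\item no proper invariant subspace contains $x_0$ almost surely, and
\item no nonzero invariant subspace lies in the kernel of $Q$ and of $\nu$-almost every $K$.
\end{itemize}
Minimality is no restriction. We can first restrict the system and the weights to the smallest invariant subspace that contains $x_0$ almost surely. We can then factor out the largest invariant subspace in the kernels of the restricted weights. Neither step changes any $J_T$. If nothing remains, then $J=0$, a case that we exclude.

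Finally, fix an orthonormal basis adapted to a maximal chain of invariant subspaces. In this basis $\Phi$ is block triangular. Each diagonal \emph{block} $\Psi_b$ is the transition matrix of a system of the same type without nontrivial invariant subspaces. We denote its exponent~\eqref{eq:gamma} by $\gamma_b$.

\subsection{The finite-time cost}

On a finite horizon, no condition on any spectrum is needed.

\begin{thm}\label{th:finite}
Consider system~\eqref{eq:system} and assume \mom{k} for an integer $k\ge1$. Define $\cC_k$ on $\cP_0\oplus\dots\oplus\cP_k$ by $(\cC_kf)_l=\cL_lf_l+\sum_{i=1}^l\cQ_if_{l-i}$, and put
\[
(f_{0,T},\dots,f_{k,T})=e^{\cC_kT}(1,0,\dots,0).
\]
Then $\ex[J_T^l\mid x_0]=l!\,f_{l,T}(x_0)$ for $l\le k$. In particular, under \mom{2},
\[
\va[J_T]=2\,\ex[f_{2,T}(x_0)]-\big(\ex[f_{1,T}(x_0)]\big)^2,\qquad\text{where}\quad
\cC_2=\begin{bmatrix}0&0&0\\ \cQ_1&\cL_1&0\\ \cQ_2&\cQ_1&\cL_2\end{bmatrix}.
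\]
\end{thm}

\begin{proof}
We condition on $x_0$, and identify $(f_0,\dots,f_k)$ with the polynomial
\[
\varphi(z,y)=\sum_{l=0}^kf_l(z)\frac{y^{k-l}}{(k-l)!}.
\]
Between jumps $J_t$ grows at rate $z^TQz$, and a jump maps $(z,y)$ to $(z+Hz,y+z^TKz)$. By the binomial theorem, the generator of $(z(t),J_t)$ therefore acts on $\varphi$ as $\cC_k$. It\^o's formula shows that
\[
\varphi(z(t),J_t)-\int_0^t(\cC_k\varphi)(z(u),J_u)\,du
\]
is a local martingale. By Theorem~\ref{th:basic} its supremum over a bounded interval is integrable, so it is a martingale. Taking expectations gives a finite linear system of differential equations, with solution
\begin{equation}\label{eq:dynkin}
\ex[\varphi(z(T),J_T)\mid x_0]=(e^{\cC_kT}\varphi)(x_0,0).
\end{equation}
The choice $\varphi=y^k/k!$ proves the claim for $l=k$. The cases $l<k$ follow because $\cC_k$ is block lower triangular with leading part $\cC_l$.
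\end{proof}

Taking $\varphi=f\in\cP_k$ in~\eqref{eq:dynkin} gives $\ex f(\Phi(t)x)=(e^{\cL_kt}f)(x)$. The polynomial $|x|^{2k}$ belongs to $\cP_k$ and dominates every element of it up to a constant. Hence
\begin{equation}\label{eq:normequivalence}
\|e^{\cL_kt}\|\asymp\ex\|\Phi(t)\|^{2k}\qquad(t\ge0).
\end{equation}
In particular, $\cL_k$ is stable if and only if $\gamma(k)<0$.

\subsection{The infinite-time cost}

\begin{thm}\label{th:infinite}
Consider system~\eqref{eq:system}. Assume that \mom{k} holds and that $\cL_k$ is stable, for an integer $k\ge1$. Then $J_T\to J$ almost surely and in $L^k$. With $f_0=1$, the Lyapunov equations
\begin{equation}\label{eq:recursion}
\cL_lf_l+\sum_{i=1}^l\cQ_if_{l-i}=0,\qquad l=1,\dots,k,
\end{equation}
have unique solutions, and $\ex[J^l]=l!\,\ex[f_l(x_0)]$. Here $f_1(x)=x^TPx$, where the symmetric matrix $P$ solves
\begin{equation}\label{eq:P}
A_\alpha^TP+PA_\alpha+\sum_iG_i^TPG_i+\int(H^TPH+K)\,d\nu+Q=0 .
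\end{equation}
If $k\ge2$, then
\begin{equation}\label{eq:variance}
\va[J]=\va[x_0^TPx_0]+\ex[v(x_0)],
\end{equation}
where $v\in\cP_2$ is the solution of $\cL_2v+\Gamma=0$, with
\[
\Gamma(x)=4\sum_i(x^TPG_ix)^2+\int\Big(x^T\big((I+H)^TP(I+H)-P+K\big)x\Big)^2d\nu .
\]
\end{thm}

\begin{proof}
We have $\gamma(k)<0$. The three factors in each term of~\eqref{eq:majorant} are independent, so the $L^k$ norms of these terms decay geometrically. This proves the convergence.

Since $\gamma(l)/l\le\gamma(k)/k<0$, all of $\cL_1,\dots,\cL_k$ are stable. By Theorem~\ref{th:finite},
\[
\frac{d}{dT}f_{l,T}=\cL_lf_{l,T}+\sum_{i=1}^l\cQ_if_{l-i,T}.
\]
By induction on $l$, the forcing term converges, and so $f_{l,T}$ tends to the solution $f_l$ of~\eqref{eq:recursion}. Thus $\ex[J^l\mid x_0]=l!f_l(x_0)$. For $l=1$, equation~\eqref{eq:recursion} is~\eqref{eq:P}.

The conditional variance is $v=2f_2-f_1^2$. Abbreviate $q=x^TQx$, $\chi=x^TKx$ and $\Delta=f_1(x+Hx)-f_1(x)$. From~\eqref{eq:recursion} and the product rule,
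\begin{align*}
\cL_2(2f_2)&=-2qf_1-\int\big(2\chi(f_1+\Delta)+\chi^2\big)\,d\nu,\\
\cL_2(f_1^2)&=-2f_1\Big(q+\int\chi\,d\nu\Big)+4\sum_i(x^TPG_ix)^2+\int\Delta^2\,d\nu .
\end{align*}
Subtracting gives $\cL_2v=-\Gamma$. The law of total variance now yields~\eqref{eq:variance}.
\end{proof}

The equation for $v$ has $\binom{n+3}{4}$ unknowns. For additive noise, matrix equations of size $n$ suffice. Following~\cite{Bijl}, let $X_{2\alpha}^M$ be the solution of $A_{2\alpha}X+XA_{2\alpha}^T+M=0$.

\begin{thm}\label{th:additive}
Consider $dx=Ax\,dt+dw$, where $w$ is a zero-mean L\'evy process with covariance $Vt$ and L\'evy measure $\lambda$, and let there be no jump cost. Assume that $w(1)$ and $x_0$ have finite fourth moments, that $\alpha<0$, and that $A_\alpha$ is stable. Put $\mu_0=\ex[x_0]$ and $\Sigma_0=\ex[x_0x_0^T]$, and let $A_\alpha^T\bar X+\bar XA_\alpha+Q=0$. Then
\begin{align}
\va[J]={}&\va[x_0^T\bar Xx_0]+4\tr\left(\Big(X_{2\alpha}^{\Sigma_0}-\frac{X_{2\alpha}^V}{4\alpha}\Big)\bar XV\bar X\right)\nonumber\\
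&-4\int(h^T\bar Xh)\,h^T\bar XA_{4\alpha}^{-1}\mu_0\,\lambda(dh)-\frac1{4\alpha}\int(h^T\bar Xh)^2\,\lambda(dh).\label{eq:additive}
\end{align}
\end{thm}

\begin{proof}
Append a constant coordinate. The noise terms in $\cL_2$ lower the degree in $x$. The eigenvalues of $\cL_2$ are therefore sums of four numbers, each of which is $\alpha$ or an eigenvalue of $A_\alpha$. So Theorem~\ref{th:infinite} applies. It gives $P=\operatorname{diag}(\bar X,-\tr(V\bar X)/(2\alpha))$ and
\[
\Gamma(x,1)=4x^T\bar XV\bar Xx+\int\big(4(h^T\bar Xh)(h^T\bar Xx)+(h^T\bar Xh)^2\big)\,\lambda(dh).
\]
Since $v=\int_0^\infty e^{\cL_2t}\Gamma\,dt$, the last term of~\eqref{eq:variance} equals $\int_0^\infty e^{4\alpha t}\ex[\Gamma(x(t),1)]\,dt$. Now $\ex[x(t)]=e^{At}\mu_0$, and $\Sigma(t)=\ex[x(t)x^T(t)]$ satisfies $\dot\Sigma=A\Sigma+\Sigma A^T+V$. Integrating against $e^{4\alpha t}$ gives
\[
\int_0^\infty e^{4\alpha t}\ex[x(t)]\,dt=-A_{4\alpha}^{-1}\mu_0,\qquad
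\int_0^\infty e^{4\alpha t}\Sigma(t)\,dt=X_{2\alpha}^{\Sigma_0}-\frac{X_{2\alpha}^V}{4\alpha}.
\]
Substitution proves~\eqref{eq:additive}.
\end{proof}

For Brownian noise the second line of~\eqref{eq:additive} vanishes. For Gaussian $x_0$ the first term equals $2\tr((\Sigma_0\bar X)^2)-2(\mu_0^T\bar X\mu_0)^2$. Together these recover Theorem~5 of~\cite{Bijl}.

\subsection{When the moments are finite}

For nonnegative weights, the assumptions of Theorem~\ref{th:infinite} cannot be weakened.

\begin{thm}\label{th:criterion}
Consider a minimal system~\eqref{eq:system} with nonnegative weights, and let $s>0$ be real. Then $\ex[J^s]<\infty$ if and only if \mom{s} holds and $\gamma(s)<0$. In particular, $J$ has a finite variance if and only if \mom{2} holds and $\cL_2$ is stable. The variance is then given by~\eqref{eq:variance}.
\end{thm}

\begin{proof}
If \mom{s} holds and $\gamma(s)<0$, the $s$th moments of the terms in~\eqref{eq:majorant} decay geometrically. The functional $(\ex|\cdot|^s)^{1/\max(1,s)}$ is subadditive, so $\ex[J^s]<\infty$.

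Conversely, let $\ex[J^s]<\infty$. By~\eqref{eq:lowercomparison} in Theorem~\ref{th:minimal}, both $\ex[\Omega^s]$ and $\ex[S^{2s}]$ are finite. By~\eqref{eq:observable} with $B=x_0$, so is $\ex|x_0|^{2s}$.

The set $\{\|H\|+\|K\|>1\}$ has finite $\nu$-measure. If this measure is zero, \mom{s} follows. Otherwise let $\tau$ be the time of the first mark $(H,K)$ in this set. The mark is independent of $\Phi(\tau-)$. Before the exponential time $\tau$, the matrix $\Phi$ coincides with a right-continuous process that starts at $I$ and is independent of $\tau$. Hence $\|\Phi(\tau-)-I\|\le1/2$ with positive probability. On this event,
\[
S\ge\|I+H\|/2\qquad\text{and}\qquad\Omega\ge\|K\|/4 .
\]
This proves \mom{s}.

Finally, $W_T$ increases to a finite limit $W_\infty$. By~\eqref{eq:restart} and~\eqref{eq:observable},
\[
\ex\|W_\infty-W_t\|^s\ge\ex\|\Phi^T(t)W_1'\Phi(t)\|^s\ge c\,\ex\|\Phi(t)\|^{2s}.
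\]
The left side tends to zero by dominated convergence. So $\ex\|\Phi(t)\|^{2s}<1$ for some $t$, and~\eqref{eq:gamma} gives $\gamma(s)<0$.
\end{proof}

\subsection{The first infinite moment and the tail}

We now turn to the order $\kappa$ at which $\gamma$ reaches zero. By Theorem~\ref{th:criterion}, $\ex[J^\kappa]$ is infinite. The next theorem gives the rate of divergence.

\begin{thm}\label{th:tail}
Consider a minimal system~\eqref{eq:system} with nonnegative weights. Assume that $0<s_0<\kappa<s_1$, that \mom{s_1} holds, and that $\gamma(s_0)<0=\gamma(\kappa)$. Define
\begin{equation}\label{eq:U}
U(T)=\int_0^T\ex\|\Phi(t)\|^{2\kappa}\,dt .
\end{equation}
Then, for all sufficiently large $y$,
\begin{gather}
\ex[\min(J,y)^\kappa]\asymp U(\log y),\label{eq:truncated}\\
c\,y^{-\kappa}\le\pr(J>y)\le C\,y^{-\kappa}\,\frac{U(\log y)}{\log y}.\label{eq:tail}
\end{gather}
Furthermore, the following statements hold.
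\begin{enumerate}
\item[(a)] The upper bound in~\eqref{eq:tail} is attained, up to a constant factor, along a sequence $y\to\infty$.
\item[(b)] If $d$ is the number of blocks with $\gamma_b(\kappa)=0$, then
\[
1\le U(T)/T\le C(1+T)^{(d-1)\max(1,2\kappa)}.
\]
In particular, $\pr(J>y)\asymp y^{-\kappa}$ if $d=1$.
\item[(c)] If $\kappa$ is an integer, then $U(T)\asymp T^m$ for $T\ge1$, where $m$ is the largest size of a Jordan block of $\cL_\kappa$ on the imaginary axis. For $\kappa=2$ this gives $\va[\min(J,y)]\asymp(\log y)^m$.
\end{enumerate}
\end{thm}

\begin{proof}
We may take $s_1\ge1$. Fix $r\in(\kappa,s_1)$. Theorems~\ref{th:minimal} and~\ref{th:upper} give
\begin{equation}\label{eq:sandwich}
c\,\pr(S^2>Cy)\le\pr(J>y)\le C\,\ex[\min(S^2/y,1)^r]\qquad(y>0).
\end{equation}
We integrate this against $\kappa y^{\kappa-1}dy$. Because $r>\kappa$, the result is $\ex[\min(J,y)^\kappa]\asymp\ex[\min(S^2,y)^\kappa]$. Theorem~\ref{th:supremum} now gives~\eqref{eq:truncated} and the lower bound in~\eqref{eq:tail}.

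For the upper bound, write the last expectation in~\eqref{eq:sandwich} as
\[
y^{-r}\int_0^yru^{r-1}\,\pr(S^2>u)\,du .
\]
The range $u\le y^{1-\kappa/r}$ contributes at most $y^{-\kappa}$. On the remaining range $\log u\asymp\log y$, so Theorem~\ref{th:supremum} gives $\pr(S^2>u)\le Cu^{-\kappa}U(\log y)/\log y$. Since $U(T)\ge T$ by~\eqref{eq:gamma}, this proves~\eqref{eq:tail}.

Suppose that (a) fails, so that $y^\kappa\pr(J>y)=o(U(\log y)/\log y)$. Put $Z(T)=\int_1^TU(t)\,dt/t$, which is at least $T-1$. Integrating the tail and using~\eqref{eq:truncated} gives $TZ'(T)=U(T)=o(Z(T))$. Then $\log Z(T)=o(\log T)$, a contradiction.

Statement (b) follows from Theorem~\ref{th:blocks}. Statement (c) follows from~\eqref{eq:normequivalence}, together with the fact that $\ex[J]<\infty$ when $\kappa=2$.
\end{proof}

Suppose that \mom{s} holds for every $s$, as it does for Brownian noise and a Gaussian initial state. Then $\gamma$ is continuous on $(0,\infty)$. By Theorem~\ref{th:criterion}, Theorem~\ref{th:tail} then covers every cost with nonnegative weights that has both a finite and an infinite moment of positive order.

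\section{Application to controlled systems}\label{s:application}

First, take a plant with state- and input-dependent noise,
\[
dx=(Ax+Bu)\,dt+\sum_i(G_ix+D_iu)\,dw_i+dw,
\]
and running cost $x^TQx+u^TRu$. The law $u=-Fx$ replaces $A$, $G_i$ and $Q$ by $A-BF$, $G_i-D_iF$ and $Q+F^TRF$. The vector $(x,1)$ then satisfies~\eqref{eq:system}. For a linear observer and $u=-F\hat x$, the same holds for $(x,\hat x,1)$, with weight $\operatorname{diag}(Q,F^TRF,0)$.

Second, let the coefficients depend on a finite Markov chain, independent of the noise, with rates $\pi_{ab}$. Use one copy of the state for each mode, and set all inactive copies to zero. For each pair $a\ne b$, let $\nu$ give mass $\pi_{ab}$ to the jump that adds copy $a$ to copy $b$ and then clears copy $a$. Adding $\int H\,d\nu$ to the drift cancels the compensation. This gives a system of the form~\eqref{eq:system} with the same cost.

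Third, take $x_{j+1}=M_jx_j$ with independent, identically distributed, square-integrable matrices $M_j$, and the cost $\sum_{j\ge0}\beta^jx_j^TQ_dx_j$ with $\beta>0$. Additive noise is again absorbed by a constant coordinate. Let $\nu$ be the law of $(\sqrt\beta M_0-I,Q_d)$, and put $A=\int H\,d\nu$, $G_i=Q=0$ and $\alpha=0$. The state now moves only at the jumps, and $J$ is exactly the discrete-time cost. Theorems~\ref{th:infinite} and~\ref{th:criterion} therefore cover the setting of~\cite{Teng}, without requiring the noise to be symmetric or additive.

\section{Numerical evaluation}\label{s:examples}

Both examples in this section can be evaluated exactly. The first is
\[
dx=\big(\tfrac12x+u\big)\,dt+u\,dw_1+dw_2,\qquad x_0=0,\qquad J=\int_0^\infty e^{-t}\big(\tfrac94x^2+u^2\big)\,dt,
\]
with $u=-Fx$ and $0<F<2$. The system for $(x,1)$ is minimal. It has two blocks, with exponents $-s$ and $sF((2s-1)F-2)$. Hence $d=1$, and
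\[
\ex[J]=\frac{9/4+F^2}{2F-F^2},\qquad\kappa=\frac12+\frac1F .
\]
The mean is smallest at $F=3/4$, where it equals $3$. For this gain $\kappa=11/6$. The variance is therefore infinite, and $\pr(J>y)\asymp y^{-11/6}$.

At $F=1/2$ the mean is $10/3$, and Theorem~\ref{th:infinite} gives
\[
\Gamma(x,1)=\tfrac{100}9\big(x^4+4x^2\big),\qquad v(x,1)=\tfrac{100}9\big(2x^4+\tfrac{64}7x^2+\tfrac{32}7\big).
\]
So $\va[J]=3200/63\approx50.8$, and $\pr(J>y)\asymp y^{-5/2}$. An increase of about $11\%$ in the mean makes the variance finite. It also reduces the probability of exceeding a large threshold $y$ by a factor of order $y^{2/3}$.

The second example shows that the logarithms do occur. Let $E$ be the $n\times n$ matrix with ones just above the diagonal and zeros elsewhere. Consider the cascade
\[
dx=\big(E-\tfrac32I\big)x\,dt+x\,dw_1,\qquad x_0=(0,\dots,0,1)^T,\qquad Q=I,\qquad\alpha=0 .
\]
It is minimal, and $\Phi(t)=e^{w_1(t)-2t}e^{Et}$. Thus $\gamma(s)=2s^2-4s$, $\kappa=2$ and $d=n$. We have $\ex\|\Phi(t)\|^4\asymp(1+t)^{4(n-1)}$, so the exponent in Theorem~\ref{th:tail}(b) is attained, and
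\[
\va[\min(J,y)]\asymp(\log y)^{4n-3}.
\]

\section{Conclusions}\label{s:conclusions}

The variance theorem for the LQG cost extends to linear systems with multiplicative noise, jumps and switching, and to all higher moments. For nonnegative weights, the infinite-time formulas apply to the minimal system exactly when the corresponding moments are finite. If moment stability is lost at an order $\kappa>0$ and the moment conditions hold beyond $\kappa$, then the function~\eqref{eq:U} gives the exact order of the truncated moment and controls the tail.

Two limitations remain. For indefinite weights we have proved only sufficiency. When $U(T)/T$ is unbounded, we have shown that the upper tail bound is attained along a sequence of thresholds, but not that it is attained at every threshold.

\appendix

\section{Evolution of the state and the cost}

The first theorem is standard. The others compare the cost with the largest value $S$ of $\|\Phi(t)\|$.

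\begin{thm}\label{th:basic}
Under \mom{s}, both $\ex\sup_{t\le T}\|\Phi(t)\|^{2s}$ and $\ex[\omega_0^s]$ are finite, for every finite $T$.
\end{thm}

\begin{proof}
We may take $s\ge1$. Kunita's inequality (see~\cite{Applebaum}) states that, for predictable $h$,
\[
\ex\sup_{t\le T}\Big|\int_0^t\!\!\int h\,d\tilde N\Big|^{2s}\le C\,\ex\Big(\int_0^T\!\!\int|h|^2\,d\nu\,dt\Big)^s+C\,\ex\int_0^T\!\!\int|h|^{2s}\,d\nu\,dt .
\]
With the Burkholder--Davis--Gundy inequality, localization and Gronwall's lemma, this gives the first claim. The jump part of $\omega_0$ is the quadratic variation of $\int\!\int h\,d\tilde N$ for $h=\|K\|^{1/2}\|\Phi(t-)\|$. The same two inequalities therefore give the second claim.
\end{proof}

Let $\cA$ be the algebra generated by $I$, $A$, the $G_i$, and the matrices $H$ occurring in the support of $\nu$.

\begin{thm}\label{th:span}
Let $\ell$ be a linear functional on matrices. If $\ell(\Phi(t))=0$ almost surely for almost every $t\in[0,1]$, then $\ell$ vanishes on $\cA$.
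\end{thm}

\begin{proof}
By right-continuity, $\ell(\Phi(t))$ vanishes identically on $[0,1)$. In particular $\ell(I)=0$. The drift and the martingale part of this process both vanish, so the It\^o isometry gives
\[
\ex\int_0^1\Big(\ell(A_\alpha\Phi)^2+\sum_i\ell(G_i\Phi)^2+\int\ell(H\Phi)^2\,d\nu\Big)dt=0 .
\]
The functionals $\ell(A_\alpha\,\cdot)$, $\ell(G_i\,\cdot)$ and $\ell(H\,\cdot)$ thus satisfy the assumption of the theorem as well. For the last one this holds $\nu$-almost everywhere, and by continuity on the whole support. By induction, $\ell$ vanishes on every product of the generators.
\end{proof}

\begin{thm}\label{th:minimal}
For a minimal system with nonnegative weights there is a $c>0$ such that, for every nonzero matrix $B$ with $n$ rows and every $y>0$,
\begin{gather}
\pr\big(\|B^TW_1B\|>c\|B\|^2\big)\ge c,\label{eq:observable}\\
\pr(\Omega>cy)\ge c\,\pr(S^2>y),\qquad\pr(J>cy)\ge c\,\pr(\Omega>y).\label{eq:lowercomparison}
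\end{gather}
\end{thm}

\begin{proof}
Put $\bar Q=Q+\int K\,d\nu$, so that $\ex[\xi^TW_1\xi]=\int_0^1\ex[\xi^T\Phi^T\bar Q\Phi\xi]\,dt$. If this is zero, Theorem~\ref{th:span} shows that the invariant subspace $\cA\xi$ lies in the kernel of $\bar Q$. By minimality, $\xi=0$.

Each unit vector $\xi$ therefore satisfies $\pr(\xi^TW_1\xi>c)>c$ for some $c>0$. By Fatou's lemma this inequality persists near $\xi$, and by compactness one $c$ serves for all unit vectors. Choosing $\xi$ to be a leading left singular vector of $B$ gives~\eqref{eq:observable}. Restarting at $\tau=\inf\{t:\|\Phi(t)\|^2>y\}$, with $B=\Phi(\tau)$, gives the first part of~\eqref{eq:lowercomparison}.

Next, suppose that $\xi^Tz(t)=0$ almost surely for almost every $t\in[0,1]$. Conditioning on $x_0$ and applying Theorem~\ref{th:span} shows that $x_0$ lies almost surely in the invariant subspace $\{x:\xi^T\cA x=0\}$. Minimality again forces $\xi=0$. The same compactness argument gives
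\[
\int_0^1\pr\big((\xi^Tz(t))^2>c\big)\,dt\ge c\qquad\text{for all unit vectors }\xi .
\]
By~\eqref{eq:restart} we have $J\ge\|W_T'\|\,(\xi^Tz(t))^2$, where $W_T'$ is independent of $z(t)$ and $\xi$ is a leading unit eigenvector of $W_T'$. Averaging over $t\in[0,1]$ yields $\pr(J>cy)\ge c\,\pr(\|W_T\|>y)$. Let $T\to\infty$.
\end{proof}

\begin{thm}\label{th:upper}
Assume that the weights are nonnegative, that \mom{s_1} holds with $s_1\ge1$, and that $\gamma(s_0)<0$ for some $s_0\in(0,s_1)$. For every $r\in(0,s_1)$ there is a $C$ such that
\[
\pr(J>y)\le C\,\ex[\min(S^2/y,1)^r]\qquad(y>0).
\]
\end{thm}

\begin{proof}
For $l\in\mathbb{Z}$, call an integer time $j$ a visit to level $l$ if $2^l\le\|\Phi(j)\|^2<2^{l+1}$. Let $Z_l$ be the sum of the $\omega_j$ over these visits, and put $\pi_l=\pr(S^2\ge2^l)$.

Restart at the first visit. An $i$th visit requires $\|\Phi'(j)\|^2\ge1/2$ for some $j\ge i-1$. Since $\gamma(s_0)<0$, Markov's inequality shows that an $i$th visit occurs with probability at most $Ce^{-ci}\pi_l$. Given that it occurs, the corresponding $\omega_j$ has the law of $\omega_0$. Minkowski's inequality therefore gives
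\[
(\ex[Z_l^{s_1}])^{1/s_1}\le C\pi_l^{1/s_1}.
\]
On the event $S^2\le y$, the bound~\eqref{eq:majorant} gives $J\le|x_0|^2\sum_{2^l\le y}2^{l+1}Z_l$. Hence
\[
\pr(J>y)\le\pr(S^2>y)+C\Big(\sum_{2^l\le y}\frac{2^l}{y}\,\pi_l^{1/s_1}\Big)^{s_1}.
\]
Write $\varepsilon=\ex[\min(S^2/y,1)^r]$. Then $\pr(S^2>y)\le\varepsilon$, and $\pi_l\le(y/2^l)^r\varepsilon$ whenever $2^l\le y$. The remaining geometric series converges because $r<s_1$.
\end{proof}

\section{Products of independent transition matrices}

We start with the diagonal blocks. The argument adapts the quasi-multiplicativity of irreducible matrix families (see~\cite{Feng}).

\begin{thm}\label{th:blocks}
Assume \mom{s}, and put $p=2s$ and $\rho_b(t)=\ex\|\Psi_b(t)\|^p$. For every block, every square matrix $B$ of its size and every $t\ge0$,
\begin{equation}\label{eq:quasi}
\ex\|\Psi_b(t)B\|^p\ge c\,\rho_b(t)\|B\|^p,\qquad e^{\gamma_b(s)t}\le\rho_b(t)\le Ce^{\gamma_b(s)t}.
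\end{equation}
Moreover, $\gamma(s)=\max_b\gamma_b(s)$ is finite. If $d$ blocks attain the maximum, then
\begin{equation}\label{eq:polynomial}
\ex\|\Phi(t)\|^p\le C(1+t)^{(d-1)\max(1,p)}e^{\gamma(s)t}.
\end{equation}
\end{thm}

\begin{proof}
Let $B$ and $B'$ be nonzero. The algebra of the block maps the range of $B$ onto a spanning set, because the block has no nontrivial invariant subspace. By Theorem~\ref{th:span}, $\int_0^1\ex\|B'\Psi_b(u)B\|^p\,du$ is therefore positive. By compactness, it is at least $c\|B'\|^p\|B\|^p$. Taking for $B'$ an independent copy of $\Psi_b(t)$ gives
\[
c\,\rho_b(t)\|B\|^p\le\int_0^1\ex\|\Psi_b(t+u)B\|^p\,du\le\sup_{u\le1}\rho_b(u)\;\ex\|\Psi_b(t)B\|^p .
\]
This is the first part of~\eqref{eq:quasi}. It shows that $c\rho_b$ is supermultiplicative, so $c\rho_b(t)\le e^{\gamma_b(s)t}$. As $\rho_b(t)>0$ for small $t$, the exponent $\gamma_b(s)$ is finite. The lower bound on $\rho_b$ follows from~\eqref{eq:gamma}.

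By shifting $\alpha$, we may assume that $\max_b\gamma_b(s)=0$. For integer $t$, write $\Phi(t)$ as a product of $t$ independent block triangular matrices, and expand each block entry as a sum over monotone paths of block indices. A path has fewer than $n$ off-diagonal steps. These separate independent stretches inside diagonal blocks.

The functional $(\ex\|\cdot\|^p)^{1/\max(1,p)}$ is subadditive, and it is submultiplicative on independent factors. By~\eqref{eq:quasi}, its value on a path is at most $Ce^{-ct'}$, where $t'$ is the time spent in blocks with $\gamma_b(s)<0$. The sum over the lengths of these stretches is bounded. Once they are fixed, at most $d$ lengths remain and their total is prescribed, which leaves at most $(1+t)^{d-1}$ choices. Hence $\ex\|\Phi(t)\|^p\le C(1+t)^{(d-1)\max(1,p)}$. Submultiplicativity extends this to real $t$. Since $\|\Phi\|\ge\|\Psi_b\|$, it follows that $\gamma(s)=0$, which completes the proof.
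\end{proof}

The off-diagonal entries of $\Phi$ may grow polynomially and may cancel one another. Traces do not involve these entries. This makes the following classical identity useful (see~\cite{Procesi}).

\begin{thm}\label{th:identity}
Let $L=2^n$. For $n\times n$ matrices, the product $X_1\cdots X_L$ is a finite linear combination, with coefficients depending only on $n$, of terms
\begin{equation}\label{eq:term}
\tr(Y_1)\cdots\tr(Y_a)\,Y_0,\qquad a\ge1 .
\end{equation}
Here $Y_0,\dots,Y_a$ are words in the $X_i$, only $Y_0$ may be empty, and each $X_i$ occurs exactly once in each term.
\end{thm}

\begin{proof}
The Dubnov--Ivanov--Nagata--Higman theorem~\cite{Higman} states the following. If every element of a real associative algebra has $n$th power zero, then every product of $2^n-1$ elements is zero. In the free algebra without unit, $X_1\cdots X_L$ therefore lies in the ideal generated by all $n$th powers.

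Expand these powers in monomials and keep the part of degree one in every variable. This expresses $X_1\cdots X_L$ as a combination of elements
\[
Y\Big(\sum_{\sigma}Z_{\sigma(1)}\cdots Z_{\sigma(n)}\Big)Y',
\]
where $\sigma$ runs over all permutations, the $Z_j$ are nonempty words, $Y$ and $Y'$ are possibly empty words, and each variable occurs once.

By the Cayley--Hamilton theorem, $Z^n$ is a combination of $I,Z,\dots,Z^{n-1}$. By Newton's identities, the coefficients are polynomials without constant term in the traces of the powers of $Z$. Substitute $Z=\sum_j\theta_jZ_j$ and compare the coefficients of $\theta_1\cdots\theta_n$. This writes the sum over $\sigma$ as a combination of terms in which each $Z_j$ occurs once and at least one trace appears.
\end{proof}

\begin{thm}\label{th:supremum}
Assume that $0<s_0<\kappa<s_1$, that \mom{s_1} holds, and that $\gamma(s_0)<0=\gamma(\kappa)$. Put $p=2\kappa$, and define $U$ by~\eqref{eq:U}. Then $U(2T)\le CU(T)$ for all $T>0$. For all sufficiently large $u$,
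\[
cu^{-p}\le\pr(S>u)\le Cu^{-p}\,\frac{U(\log u)}{\log u},\qquad\ex[\min(S,u)^p]\asymp U(\log u).
\]
\end{thm}

\begin{proof}
Write $p_i=2s_i$ and $\rho(t)=\ex\|\Phi(t)\|^p$. By~\eqref{eq:gamma}, $\rho\ge1$, so $U(T)\ge T$. We also have $\ex\|\Phi(t)\|^{p_0}\le Ce^{-ct}$ and $\ex\|\Phi(t)\|^{p_1}\le Ce^{Ct}$. There are therefore constants $0<a_1<a_2$ such that, for $u\ge1$,
\begin{equation}\label{eq:window}
\int_0^{a_1\log u}\ex\|\Phi(t)\|^{p_1}dt\le Cu^{p_1-p},\qquad
\int_{a_2\log u}^\infty\ex\|\Phi(t)\|^{p_0}dt\le Cu^{p_0-p}.
\end{equation}

\emph{Step 1: occupation times.} Let $\Psi$ be $\Phi$ or one of its blocks. Put $S_\Psi=\sup_t\|\Psi(t)\|$ and $\Theta_\Psi(u)=\int_0^\infty\pr(\|\Psi(t)\|>u)\,dt$. We claim that, for all $u>0$,
\begin{gather}
\int_0^\infty\pr\big(u\le\|\Psi(t)\|\le2u\big)\,dt\le C\,\pr(S_\Psi\ge u),\label{eq:occupation}\\
\pr(S_\Psi>u)+\sum_{j\ge0}\pr(\|\Psi(j)\|>u)\le C\,\Theta_\Psi(u/2).\label{eq:hitting}
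\end{gather}
For~\eqref{eq:occupation}, restart when the norm first enters $[u,2u]$. Being in this interval a time $t$ later requires $\|\Psi'(t)\|\ge1/2$, which has probability at most $Ce^{-ct}$.

For~\eqref{eq:hitting}, choose $\delta\in(0,1)$ with $\pr(\sup_{t\le\delta}\|\Psi(t)-I\|<1/2)\ge1/2$. If the norm is at least $u$ at a stopping time, it then stays above $u/2$ for a time $\delta$ with probability at least $1/2$. Apply this at the first passage above $u$ and at each integer time.

\emph{Step 2: blocks and traces.} Every block satisfies
\begin{equation}\label{eq:blockgreen}
\Theta_{\Psi_b}(u)\le Cu^{-p}\qquad(u>0).
\end{equation}
If $\gamma_b(\kappa)<0$, this is Markov's inequality. If $\gamma_b(\kappa)=0$, then $1\le\rho_b\le C$. Restarting at $\tau=\inf\{t:\|\Psi_b(t)\|>u\}$ and using~\eqref{eq:quasi} gives
\[
C\ge\rho_b(T)\ge c\,\ex\big[\|\Psi_b(\tau)\|^p;\tau\le T\big]\ge c\,u^p\,\pr(\tau\le T).
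\]
So $\pr(S_{\Psi_b}>u)\le Cu^{-p}$. Summing~\eqref{eq:occupation} over the levels $u,2u,4u,\dots$ proves~\eqref{eq:blockgreen}. Since $|\tr\Phi|\le n\max_b\|\Psi_b\|$, we conclude that
\begin{equation}\label{eq:trace}
\sup_t\ex|\tr\Phi(t)|^p\le C,\qquad\int_0^\infty\pr(|\tr\Phi(t)|>u)\,dt\le Cu^{-p}\quad(u>0).
\end{equation}

\emph{Step 3: doubling.} In Theorem~\ref{th:identity}, let the $X_i$ be independent, with $X_i$ distributed as $\Phi(t_i)$. By~\eqref{eq:restart}, a word in distinct $X_i$, in any order, is distributed as $\Phi$ at the sum of the corresponding $t_i$. The words within one term~\eqref{eq:term} are independent. Taking all $t_i=t$ and using the first part of~\eqref{eq:trace}, we find
\[
\rho(Lt)\le C\sum_{j=0}^{L-1}\rho(jt).
\]
Integration over $[0,T]$ gives $U(LT)\le C\big(T+U((L-1)T)\big)\le CU((L-1)T)$. A fixed number of iterations proves $U(2T)\le CU(T)$.

\emph{Step 4: the upper tail bound.} We first show that
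\begin{equation}\label{eq:dyadic}
\int_T^{2T}\pr(\|\Phi(t)\|>u)\,dt\le Cu^{-p}\,\frac{U(T)}{T}\qquad(T,u>0).
\end{equation}
Under the map $(t_1,\dots,t_L)\mapsto\sum_it_i$, Lebesgue measure on $[0,2T]^L$ has density $t^{L-1}/(L-1)!$ on $[T,2T]$. The left side of~\eqref{eq:dyadic} is thus at most
\begin{equation}\label{eq:cube}
CT^{1-L}\int_{[0,2T]^L}\pr(\|X_1\cdots X_L\|>u)\,dt_1\cdots dt_L .
\end{equation}
By Theorem~\ref{th:identity}, this probability is at most a finite sum of probabilities
\[
\pr\big(|\tr Y_1|\,\zeta>cu\big),\qquad\zeta=|\tr Y_2|\cdots|\tr Y_a|\,\|Y_0\|.
\]
For each of them, integrate first over the time $t_i$ of one letter of $Y_1$. The variable $\zeta$ is independent of $Y_1$, and its law does not depend on $t_i$. By~\eqref{eq:trace} this integral is at most
\[
Cu^{-p}\,\ex[\zeta^p]\le Cu^{-p}\rho(t'),
\]
where $t'$ is the total time of the word $Y_0$. The integral of $\rho(t')$ over the other $L-1$ variables is at most $CT^{L-2}U(2LT)$. This also holds when $Y_0$ is empty, because $U(T)\ge T$. With~\eqref{eq:cube} and Step~3, we obtain~\eqref{eq:dyadic}.

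By~\eqref{eq:window} and Markov's inequality, the times outside $[a_1\log u,a_2\log u]$ contribute at most $Cu^{-p}$ to $\Theta_\Phi(u)$. This interval is covered by a fixed number of intervals $[T,2T]$ with $T\asymp\log u$. Hence $\Theta_\Phi(u)\le Cu^{-p}U(\log u)/\log u$, and~\eqref{eq:hitting} gives the upper bound on $\pr(S>u)$.

\emph{Step 5: the truncated moment.} Integrating~\eqref{eq:hitting}, and then using the second part of~\eqref{eq:window}, gives
\[
\ex[\min(S,u)^p]\le C\int_0^\infty\ex[\min(\|\Phi(t)\|,u)^p]\,dt\le CU(a_2\log u)+C .
\]
In the other direction, the first part of~\eqref{eq:window} and~\eqref{eq:occupation} give
\begin{align*}
U(a_1\log u)&\le C+\int_0^\infty\ex\big[\|\Phi(t)\|^p;\|\Phi(t)\|\le u\big]\,dt\\
&\le C+C\sum_{l\in\mathbb{Z},\,2^l\le u}2^{lp}\,\pr(S\ge2^l)\le C\,\ex[\min(S,u)^p],
\end{align*}
where the last step uses $S\ge1$. By Step~3, both $U(a_1\log u)$ and $U(a_2\log u)$ are of order $U(\log u)$.

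\emph{Step 6: the lower tail bound.} By Theorem~\ref{th:blocks}, some block $\Psi=\Psi_b$ has $\gamma_b(\kappa)=0$. For $u>1$, put $\tau=\inf\{t:\|\Psi(t)\|>u\}$ and $\theta=\ex[\|\Psi(\tau)\|^p;\tau<\infty]$. Splitting at $\tau$ gives
\[
\int_0^T\rho_b(t)\,dt\le u^{p-p_0}\int_0^\infty\ex\|\Psi(t)\|^{p_0}dt+\theta\int_0^T\rho_b(t)\,dt .
\]
The first term on the right is finite, while $\int_0^T\rho_b\,dt\ge T$. Hence $\theta\ge1$.

At the last integer time before $\tau$ the norm is at most $u$. By Theorem~\ref{th:basic}, \eqref{eq:hitting} and~\eqref{eq:blockgreen},
\[
\ex\big[\|\Psi(\tau)\|^{p_1};\tau<\infty\big]\le C\sum_{j\ge0}\ex\big[\|\Psi(j)\|^{p_1};\|\Psi(j)\|\le u\big]\le C\int_0^uy^{p_1-1-p}\,dy\le Cu^{p_1-p}.
\]
H\"older's inequality now gives
\[
1\le\theta\le\big(Cu^{p_1-p}\big)^{p/p_1}\,\pr(\tau<\infty)^{1-p/p_1}.
\]
Therefore $\pr(S>u)\ge\pr(\tau<\infty)\ge cu^{-p}$.
\end{proof}

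\end{document}
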